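# Point-Based POMDP Algorithms: Tight Bounds for Reachability and Occupancy Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Simmons bounded the error of point-based value iteration when the sample spacing is weighted by discounted reachability, and asked what happens under discounted occupancy. We determine the worst case of their fixed-sample algorithm under both weights as the spacing $\delta$ tends to zero, allowing any number of states and actions. For reachability we obtain exact leading constants. In particular, eight-state POMDPs show that the regret can be cubic in the horizon. For occupancy raised to a power $p\le1$, with discount $\gamma$ and $k$ observations, the error is linear in $\delta$ exactly when $p<p^*=\ln(1/\gamma)/\ln(k/\gamma)$, and has order $\delta^{p^*/p}$ when $p>p^*$.

We also give two improvements. A monotone update removes one horizon factor from the regret without extra storage. When reachable samples are chosen independently of the reward, and a strongly connected finite graph determines the observation probabilities, a new weight attains the optimal worst-case exponent for the number of samples. Reachability and occupancy can both miss that exponent by arbitrarily large factors.

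## 1 INTRODUCTION

Point-based algorithms solve partially observable Markov decision processes (POMDPs) approximately by performing backups at a finite set $\mathcal B$ of beliefs. Their guarantees depend on how closely $\mathcal B$ covers the reachable beliefs. With rewards in $[0,1]$ and uniform spacing $\delta$, the value error is at most $\delta/(1-\gamma)^2$ [Pineau et al., 2003].

[Smith and Simmons, 2005] allowed the spacing at depth $j$ to grow like $\gamma^{-pj}$, for $0\le p<1$. Their theorems combine to bound the limiting regret of the lookahead policy by

$$\frac{2\gamma^{1-p}\,\delta}{(1-\gamma^{1-p})^3}.\tag{1}$$

Their weight, *discounted reachability*, ignores how likely a belief is. They report that their proofs fail for *discounted occupancy*, which accounts for probability, and leave that case open.

Later upper bounds use covering numbers [Hsu et al., 2007, Zhang et al., 2014] or, for a tree-based planner, the spacing corresponding to $p=1$ [Grover and Dimitrakakis, 2021]. The closest lower bound we know is for general approximate value iteration [Scherrer and Lesner, 2012], where an adversary chooses a fresh error at every iteration. That result does not settle the point-based case, where one fixed sample set determines all the errors.

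This paper constructs POMDPs on which the algorithm generates worst-case errors by itself. The construction gives the exact replacement for (1) and settles the occupancy question (§3). We then change the update and the sampling rule to obtain better guarantees (§4). All lower bounds are worst-case statements, in which the POMDP may depend on the spacing or the sample budget.

## 2 POMDP BACKGROUND

A POMDP has finite sets of states $\mathcal S$, actions and observations, probabilities $\Pr(s',z\mid s,a)$, rewards $R(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, and an initial belief $b_0$. We write

$$\Lambda=\frac1{1-\gamma},\qquad \Lambda_t=\sum_{j=0}^{t-1}\gamma^j.$$

The Bayes update is $\tau(b,a,z)$, and $\bar\Delta$ is the set of beliefs reachable from $b_0$. The belief after an action-observation history $h$ is $b_h$, and the random belief at time $j$ is $b_j$.

A policy $\pi$ has expected discounted reward $J^\pi$. An optimal policy $\pi^*$ has value $V^*$. Define

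$$Q_a^V(b)=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,V(\tau(b,a,z)),\qquad HV=\max_aQ_a^V.$$

The *lookahead policy* of $V$ takes a maximizing action. A vector set $\Gamma$ represents the function $b\mapsto\max_{\alpha\in\Gamma}\alpha\cdot b$. If this function is $V$, then Alg. 1 returns a vector that lies below $HV$ and touches it at $b$.

---

**Algorithm 1.** $\mathrm{backup}(\Gamma,b)$.

1. For each $a,z$, choose $\alpha_{a,z}\in\Gamma$ maximal at $\tau(b,a,z)$. If $z$ is impossible, choose arbitrarily.
2. Set $\alpha_a(s)=R(s,a)+\gamma\sum_{s',z}\Pr(s',z\mid s,a)\,\alpha_{a,z}(s')$.
3. Return an $\alpha_a$ maximal at $b$.

---

## 3 LIMITS OF WEIGHTED SAMPLING

We study the algorithm analyzed in [Smith and Simmons, 2005], in exact arithmetic. It fixes a finite $\mathcal B\subseteq\bar\Delta$, which we assume contains $b_0$, and iterates

$$\Gamma_0=\{0\},\qquad\Gamma_{t+1}=\{\mathrm{backup}(\Gamma_t,b):b\in\mathcal B\}.$$

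Any other constant initial vector gives the same choices and limits. Let $V_t$ be the function represented by $\Gamma_t$, and let $\pi_t$ be its lookahead policy. We measure

$$\mathrm{Err}=\limsup_{t\to\infty}\,[V^*(b_0)-V_t(b_0)],\qquad \mathrm{Reg}=\limsup_{t\to\infty}\,[V^*(b_0)-J^{\pi_t}(b_0)].$$

Let $d(b)=\min_{b'\in\mathcal B}\|b-b'\|_1$, which is at most 2. Discounted reachability and discounted occupancy are

$$\rho(b)=\max_{h:\,b_h=b}\gamma^{|h|},\qquad \omega(b)=\sup_\pi\sum_{j\ge0}\gamma^j\,{\Pr}^\pi(b_j=b).$$

For $w\in\{\rho,\omega\}$ and $0\le p\le1$, the *weighted spacing* of $\mathcal B$ is

$$\sup_{b\in\bar\Delta}\;w(b)^p\,d(b).\tag{2}$$

Smith and Simmons print a division by $\rho^p$ here. Their explanation and their contraction proof both require multiplication, so we use that reading. They describe occupancy only informally. Our results also hold for the single-path version $\max_{h:b_h=b}\gamma^{|h|}\Pr(h)$, where $\Pr(h)$ is the product of the observation probabilities along $h$. We treat occupancy under an optimal policy in §3.4.

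### 3.1 UPPER BOUNDS

We follow errors along trajectories, as in the componentwise analysis of [Munos, 2007], so we do not need a contraction. The one-step estimate is from [Pineau et al., 2003].

**Lemma 1.** *Let $b'\in\mathcal B$ be nearest to $b$. If $\alpha,\alpha'\in[0,\Lambda]^{\mathcal S}$ and $\alpha'\cdot b'\ge\alpha\cdot b'$, then $\alpha'\cdot b\ge\alpha\cdot b-\Lambda d(b)$.*

*Proof.* $(\alpha-\alpha')\cdot b\le(\alpha-\alpha')\cdot(b-b')\le\Lambda d(b)$. $\square$

Let $D_j=\sup_\pi E^\pi[d(b_j)]$, over deterministic history-dependent policies.

**Theorem 1.** *For every POMDP and every $\mathcal B$,*

$$\mathrm{Err}\le\Lambda\sum_{j\ge1}\gamma^jD_j,\qquad \mathrm{Reg}\le\Lambda\sum_{j\ge1}j\,\gamma^jD_j.$$

*In the first bound, $D_j$ may be replaced by $E^{\pi^*}[d(b_j)]$.*

*Proof.* All vectors lie in $[0,\Lambda]^{\mathcal S}$, and $e_t=V^*-V_t\ge0$. Lemma 1 gives $V_{t+1}\ge HV_t-\Lambda d$. Hence

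$$e_{t+1}(b)\le\Lambda d(b)+\gamma E_b^{\pi^*}[e_t(b_1)],$$

where the subscript denotes the starting belief. Unrolling gives

$$e_t(b)\le\Lambda\,E_b^{\pi^*}\sum_{j\ge0}\gamma^jd(b_j)+\gamma^t\Lambda.\tag{3}$$

Since $d(b_0)=0$, this proves both claims about Err.

For $a=\pi_t(b)$ we have $Q_a^{V^*}(b)\ge Q_a^{V_t}(b)\ge Q_{\pi^*(b)}^{V_t}(b)$, so

$$V^*(b)-Q_a^{V^*}(b)\le\gamma E_b^{\pi^*}[e_t(b_1)].$$

The regret is the expected discounted sum of the left side along $\pi_t$. To bound its $i$th term, apply (3) and consider the policy that follows $\pi_t$ for $i$ steps and then $\pi^*$. The term is at most $\Lambda\sum_{j>i}\gamma^jD_j+\gamma^{i+t+1}\Lambda$. Sum over $i\ge0$ and let $t\to\infty$. $\square$

### 3.2 A MATCHING CONSTRUCTION

An *observation graph* consists of a finite node set $X$, a root $x_0$, finite sets $A$ and $Z$, probabilities $P(z\mid x,a)$, and a successor node $xaz$ for each triple.

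A POMDP *follows* the graph if its states are labeled by nodes and its actions by elements of $A$ in the following way. The initial state has label $x_0$. From a state labeled $x$, an action labeled $a$ yields $z$ with probability $P(z\mid x,a)$, and the next state has label $xaz$. Each reachable belief $b$ therefore has a known node $x(b)$.

For a map $\mu:X\to A$, define

$$P_\mu f(x)=\sum_zP(z\mid x,\mu(x))\,f(x\mu(x)z),\qquad K_\mu=\sum_{j\ge1}(\gamma P_\mu)^j.$$

**Theorem 2.** *Fix an observation graph, maps $\mu,\nu:X\to A$, and tolerances $r:X\to(0,\infty)$ such that*

$$\sigma:=\max_x\,(r+K_\mu r)(x)\le1-\gamma.$$

*There is a POMDP following the graph, with $8|X|$ states and $16|X||A|$ actions, and a finite $\mathcal B\subseteq\bar\Delta$ containing $b_0$, such that $d(b)\le r(x(b))$ on $\bar\Delta$ and, however ties are broken,*

$$\mathrm{Err}\ge(1-\sigma)^2\Lambda\,K_\mu r(x_0),\qquad \mathrm{Reg}\ge(1-\sigma)^2\Lambda\,(I+K_\nu)K_\mu r(x_0).$$

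*Along an optimal trajectory, every action taken at node $x$ has label $\mu(x)$.*

The POMDP has two phases, and the optimal policy alternates between them. Each sample is a decoy that misleads the backup on alternate iterations. As a result, one phase always appears worse than the other, and the lookahead policy pays forever to postpone entering it. The costly waiting action comes from the example of [Bertsekas and Tsitsiklis, 1996] used by [Scherrer and Lesner, 2012]. The task here is to make fixed samples produce the required errors.

*Proof.* We first work with costs to be minimized and a small nonzero initial vector. The last step converts to our standard form.

**Parameters.** Fix a small $\xi\in(0,1)$ and define functions on $X$ by

$$\eta=(1-\xi)r,\qquad c=(1-\sigma)\Lambda K_\mu\eta,\qquad \ell=\eta\Lambda+(1-\eta)c.$$

Then $c>0$ and $\eta\Lambda+c<\sigma\Lambda\le1$. In particular $c<\sigma\Lambda$, so

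$$\ell=\eta(\Lambda-c)+c>(1-\sigma)\Lambda(\eta+K_\mu\eta).$$

Applying $\gamma P_\mu$ gives

$$\gamma P_\mu\ell>c.\tag{4}$$

**The model.** A state is $(x,i,y)$, with phase $i\in\{0,1\}$ and $y\in\{\text{safe},\text{risk}_0,\text{risk}_1,\text{dead}\}$. Phases are added modulo 2. On the states with node $x$ and phase $i$, define a *true* and a *decoy* distribution:

$$q_{x,i}=(1-\eta(x))\,\text{safe}+\eta(x)\,\text{risk}_0,$$

$$\tilde q_{x,i}=(1-\eta(x))\,\text{safe}+\tfrac12\eta(x)\,\text{risk}_0+\tfrac12\eta(x)\,\text{risk}_1.$$

Their distance is $\eta(x)$. Let $b_0=\tilde q_{x_0,0}$.

An action specifies a label $a\in A$, a *name* in $X\times\{0,1\}$, a *flip* bit, a *shield* bit, and a *mode* (true or decoy). The graph determines the observation and the next node $x'$. From state $(x,i,y)$ there are three cases.

1. If $y=\text{dead}$, the cost is 1 and the next state is $(x',i+1,\text{dead})$.
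2. If $y=\text{risk}_l$ and the shield differs from $l$, the cost is 1 and the next state is $(x',i+l,\text{dead})$.
3. Otherwise the state *survives*. The next state is drawn from $q_{x',i+\text{flip}}$ or $\tilde q_{x',i+\text{flip}}$, according to the mode.

A survivor pays 1, except under two kinds of action. Both require name $(x,i)$ and true mode, and allow either shield:

- *Go* has label $\mu(x)$ and flip 1, and costs 0.
- *Wait* has label $\nu(x)$ and flip 0, and costs $c(x)$.

The initial cost vector $\Phi$ equals $\xi$ on dead states of phase 1, and 0 elsewhere.

The agent always knows the node and the phase of the live states. Mass $\eta(x_0)/2$ dies at the first step regardless of the action. Always going with shield 0 avoids every other cost. Thus the optimal cost is $\eta(x_0)\Lambda/2$, and optimal policies always go.

**The samples.** Every reachable belief is a positive multiple of some $q_{x,i}$ or $\tilde q_{x,i}$, plus mass on dead states. Call it true or decoy accordingly. For every pair $(x,i)$ that occurs, put a finite $\xi r(x)$-net of its reachable decoy beliefs into $\mathcal B$. Also include $b_0$.

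Changing the mode of the last action turns a reachable true belief into a reachable decoy at distance at most $\eta(x)$. Thus each net is nonempty, and $d(b)\le r(x(b))$. From now on we consider only pairs that occur.

**The iterates.** Every vector in $\Gamma_t$ has the same entry at a dead state of phase $i$, namely

$$\Lambda_t+\xi\gamma^t\,\mathbf 1[i+t\text{ odd}].\tag{5}$$

Mass that is already dead therefore never affects a choice.

Let $L_t(x,i)=\min_{\alpha\in\Gamma_t}\alpha\cdot q_{x,i}$. We claim that

$$L_t(x,i)=\begin{cases}0&i+t\text{ even},\\ \ell_t(x)&i+t\text{ odd},\end{cases}\tag{6}$$

where $\ell_0=0$ and

$$\ell_{t+1}=\eta\Lambda_{t+1}+(1-\eta)\min\{c,\gamma P_\mu\ell_t\}.\tag{7}$$

Note that $0\le\ell_t\le\eta\Lambda+c<1$.

The claim holds at $t=0$. Assume it at $t$, and back up $\Gamma_t$ at a decoy for $(x,i)$. With either shield, a survivor's total cost is

- $\gamma P_\mu L_t(\cdot,i+1)(x)$ for go,
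- $c(x)+\gamma P_\nu L_t(\cdot,i)(x)$ for wait,
- at least 1 for any other action.

By (6), the least of these is 0 when $i+t+1$ is even. When $i+t+1$ is odd it is $\min\{c,\gamma P_\mu\ell_t\}(x)$.

The two shields lose equal mass but send it to opposite dead phases. By (5), the strictly better shield is $i+t+1\bmod 2$. If this is 0, all of $q_{x,i}$ survives, and the new vector has value 0 at $q_{x,i}$. If it is 1, the $\text{risk}_0$ mass of $q_{x,i}$ dies at total cost $\Lambda_{t+1}$, and the new vector has value $\ell_{t+1}(x)$ there.

Vectors generated at other pairs begin with an action bearing a different name, so they cost at least 1 at $q_{x,i}$. This proves (6).

By (4), $\ell$ is a fixed point of (7) with $\Lambda$ in place of $\Lambda_{t+1}$. Hence

$$\|\ell_{t+1}-\ell\|_\infty\le\gamma\|\ell_t-\ell\|_\infty+\gamma^{t+1}\Lambda.$$

So $\ell_t\to\ell$, and for all large $t$,

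$$\gamma P_\mu\ell_t>c.\tag{8}$$

**Error and regret.** For large odd $t$, the cost that $\Gamma_t$ assigns to $b_0$ is

$$\tfrac12\eta(x_0)\Lambda_t+(1-\tfrac12\eta(x_0))\,c(x_0).$$

Its excess over the optimum tends to $(1-\eta(x_0)/2)\,c(x_0)$.

For large even $t$, consider lookahead at a belief of phase 0. A survivor's estimated cost is $\gamma P_\mu\ell_t$ for go, $c$ for wait, and at least 1 otherwise. By (8), the policy waits. At a true belief it uses shield 0, since dying costs at least $1>c$. It thus remains in phase 0 and waits forever, with regret

$$(1-\tfrac12\eta(x_0))\,(I+K_\nu)c(x_0).$$

**Conversion.** We absorb $\Phi$ by potential shaping [Ng et al., 1999, Wiewiora, 2003]. For each state $s$ and action $u$, set

$$R(s,u)=1-\frac{\text{cost}(s,u)-\Phi(s)+\gamma E[\Phi(s')\mid s,u]}{1+\xi}\in[0,1].$$

By induction, iteration from the zero vector now produces the vectors $\Lambda_t-(\alpha-\Phi)/(1+\xi)$, where $\alpha$ ranges over the cost vectors above. All choices are unchanged, and limiting errors and regrets are divided by $1+\xi$.

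Since $\eta(x_0)\le\sigma$, both claimed bounds hold with the factor $(1-\sigma/2)(1-\sigma)(1-\xi)/(1+\xi)$. This exceeds $(1-\sigma)^2$ for small $\xi$. $\square$

**Corollary 1.** *For every $0<\delta\le(1-\gamma)^2$, there is a POMDP with 8 states, 16 actions and one observation, and a sample set of uniform spacing at most $\delta$, for which*

$$\Big(1-\frac{\delta}{1-\gamma}\Big)^2\frac{\gamma\delta}{(1-\gamma)^3}\;\le\;\mathrm{Reg}\;\le\;\frac{\gamma\delta}{(1-\gamma)^3}.$$

*Proof.* Apply Theorems 1 and 2 with $|X|=|A|=|Z|=1$ and $r=\delta$. $\square$

At $\delta=(1-\gamma)^2$ this example has $\mathrm{Err}<1$ and $\mathrm{Reg}\ge\gamma^3\Lambda$. For $\gamma$ near 1, the value estimate is accurate to one step's reward, yet the policy loses nearly all available reward. Stopping at an odd iteration does not help. By (6) and (8), for large odd $t$ the policy goes once and then waits forever, which only multiplies the regret by $\gamma$.

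### 3.3 REACHABILITY AND OCCUPANCY

**Theorem 3.** *Fix $\gamma$, $k\ge1$ and $p\in[0,1]$. Put $\lambda=\gamma^{-p}$ for reachability and $\lambda=(k/\gamma)^p$ for occupancy, and let $\beta=\gamma\lambda$. Consider all POMDPs with at most $k$ observations and all sample sets with weighted spacing at most $\delta$. As $\delta\to0$, the suprema of* Err *and* Reg *are as follows, where $T=\log_\lambda(1/\delta)$ in the last two rows.*

| Regime | Worst-case Err | Worst-case Reg |
|---|---|---|
| $\beta<1$ | $\sim\dfrac{\beta\,\delta}{(1-\gamma)(1-\beta)}$ | $\sim\dfrac{\beta\,\delta}{(1-\gamma)(1-\beta)^2}$ |
| $\beta=1$ | $\sim\dfrac{\delta T}{1-\gamma}$ | $\sim\dfrac{\delta T^2}{2(1-\gamma)}$ |
| $\beta>1$ | $\Theta(\gamma^T)$ | $\Theta(T\gamma^T)$ |

*Here $\sim$ means that the ratio tends to 1. The expressions in the first row are upper bounds for every $\delta$.*

*Proof.* We first show that

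$$D_j\le\min\{2,\delta\lambda^j\}.\tag{9}$$

For reachability this follows from $\rho(b_j)\ge\gamma^j$. For occupancy, $\omega(b_h)\ge\gamma^j\Pr(h)$ when $|h|=j$. A deterministic policy generates at most $k^j$ such histories, so $E[1/\Pr(h)]\le k^j$. Jensen's inequality gives

$$E[d(b_j)]\le\delta\gamma^{-pj}E[\Pr(h)^{-p}]\le\delta(k/\gamma)^{pj}.$$

Substitute (9) into Theorem 1. If $\beta<1$, sum the two series. If $\beta\ge1$, split them at $T$:

$$\mathrm{Err}\le\Lambda\delta\sum_{1\le j\le T}\beta^j+O(\gamma^T),\qquad \mathrm{Reg}\le\Lambda\delta\sum_{1\le j\le T}j\beta^j+O(T\gamma^T).$$

Since $\delta\beta^T=\gamma^T$, these are the stated upper bounds.

For the lower bounds, fix $\sigma_0\in(0,1-\gamma]$ and an integer $n$ with $\Lambda\delta\lambda^n\le\sigma_0$. Use a graph with one action and $k$ equally likely observations, consisting of a complete tree of depth $n$ followed by an absorbing node. Set $r=\delta\lambda^j$ at depth $j$, and $r=\delta/\Lambda$ at the absorbing node. Then $\sigma\le\sigma_0$, so Theorem 2 applies.

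In the resulting POMDP, a belief at a tree node of depth $j$ can occur only at time $j$, after one particular observation string. It has $\rho=\gamma^j$ and $\omega\le(\gamma/k)^j$. At the absorbing node, $w^p\le\Lambda$. The weighted spacing is therefore at most $\delta$, and

$$\mathrm{Err}\ge(1-\sigma_0)^2\Lambda\delta\sum_{j=1}^n\beta^j,\qquad \mathrm{Reg}\ge(1-\sigma_0)^2\Lambda\delta\sum_{j=1}^nj\beta^j.$$

If $\beta<1$, let $\delta\to0$, then $n\to\infty$ and $\sigma_0\to0$. If $\beta\ge1$, take the largest admissible $n$, which is $T-O(1)$. This gives the third row. Letting $\sigma_0\to0$ after $\delta\to0$ gives the constants in the second. $\square$

### 3.4 CONSEQUENCES FOR ALGORITHM DESIGN

For reachability with $p<1$, the best possible linear replacement for (1) is

$$\frac{\gamma^{1-p}\,\delta}{(1-\gamma)(1-\gamma^{1-p})^2}.$$

For $\gamma$ near 1 this saves a factor of about $2/(1-p)$. No analysis of the same algorithm can lower the constant further.

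For occupancy, $\beta=1$ occurs at

$$p^*=\frac{\ln(1/\gamma)}{\ln(k/\gamma)}.$$

Below $p^*$, a linear bound of the kind Smith and Simmons sought does hold. At or above $p^*$, no such bound is true. Error and regret still tend to zero for fixed $k$, but when $p>p^*$ the worst-case error has order $\delta^{p^*/p}$. The threshold can be very small. With $\gamma=0.95$ and 30 observations, $p^*\approx0.015$.

One might instead weight by the occupancy $\omega^*$ of a single optimal policy, in the spirit of [Kurniawati et al., 2008]. This controls the value but not the lookahead policy.

**Corollary 2.** *Use $w=\omega^*$ in (2), with $0<p\le1$. The occupancy upper bounds on* Err *in Theorem 3 still hold. However, for every $\delta>0$ there is a 16-state POMDP and a sample set with weighted spacing at most $\delta$ and $\mathrm{Reg}\ge\gamma^4/(1-\gamma)$.*

*Proof.* For the first claim, apply the proof of (9) to $\pi^*$ and use the last sentence of Theorem 1.

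For the second, we may assume $\delta\le1/\Lambda$. Take a graph with one observation and nodes $x_0,x_1$, where $x_1$ is absorbing. At $x_0$, let $\mu$ stay and let $\nu$ move to $x_1$. Apply Theorem 2 with $r(x_0)=\delta/\Lambda$ and $r(x_1)=\Lambda^{-2}$.

Beliefs at $x_1$ have $\omega^*=0$, and those at $x_0$ have $\omega^*\le\Lambda$, so the spacing is at most $\delta$. Finally, $\sigma=1-\gamma$ and $K_\nu K_\mu r(x_0)=\gamma^2$. $\square$

## 4 IMPROVEMENTS IN UPDATES AND SAMPLING

Since the bounds above are tight, stronger guarantees require a different algorithm. We change the update first, and then the choice of samples.

### 4.1 MONOTONE UPDATES

Smith and Simmons remark that the regret bound improves if the vector set is enlarged to make $V_t$ uniformly improvable [Zhang and Zhang, 2001]. The horizon factor can in fact be saved without enlarging it.

We use the acceptance test from Perseus [Spaan and Vlassis, 2005], while still backing up every sample. For each $b\in\mathcal B$, the *monotone update* keeps one vector that is maximal at $b$ in $\Gamma_t\cup\{\mathrm{backup}(\Gamma_t,b)\}$. Thus $|\Gamma_{t+1}|\le|\mathcal B|$.

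**Theorem 4.** *With monotone updates, $\mathrm{Reg}\le2\Lambda\sum_{j\ge1}\gamma^jD_j$.*

*Proof.* The proof of (3) is unchanged. Values at samples never decrease, so Lemma 1 gives $V_{t'}\le V_t+\Lambda d$ whenever $t'\le t$. Each vector of $\Gamma_t$ is zero or a backup of some $\Gamma_{t'}$ with $t'<t$. Consequently

$$V_t(b)\le HV_t(b)+\gamma\Lambda\max_a\sum_z\Pr(z\mid b,a)\,d(\tau(b,a,z)).$$

Telescoping along $\pi_t$ gives

$$V_t(b_0)-J^{\pi_t}(b_0)\le\Lambda\sum_{j\ge1}\gamma^jD_j.$$

Add (3) at $b_0$ and let $t\to\infty$. $\square$

With uniform spacing, the regret is now at most $2\gamma\delta/(1-\gamma)^2$. By Corollary 1, the acceptance test changes the worst-case horizon dependence from cubic to at most quadratic.

### 4.2 AN OPTIMAL WEIGHT

Reachability and occupancy depend only on the dynamics. We now ask how few reachable samples any such rule can use.

Call a POMDP that follows an observation graph *plain* if actions with the same label differ only in reward. Its belief $b_h$ then depends only on the history $h$ of labels and observations. For $\kappa>0$ and a positive function $v$ on $X$, define

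$$F_\kappa v(x)=\gamma^\kappa\sum_{a\in A}\Big(\sum_z\big[P(z\mid x,a)^\kappa\,v(xaz)\big]^{1/(1+\kappa)}\Big)^{1+\kappa}.\tag{10}$$

Throughout this section, sums and histories include only observations of positive probability. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$.

**Theorem 5.** *Fix an observation graph, $\gamma$, $\kappa>0$, and $v:X\to[1,C]$.*

*(a) Suppose $F_\kappa v\le v$. For every plain POMDP and $0<\epsilon<1/2$, there is a set $\mathcal B\subseteq\bar\Delta$, chosen without reference to the reward, that gives $\mathrm{Err},\mathrm{Reg}\le\epsilon$ for every reward. It has size $\tilde O(\epsilon^{-\kappa})$, uniformly in the number of states. For fixed $m=|\mathcal S|-1\ge1$, size $\tilde O(\epsilon^{-\kappa m/(\kappa+m)})$ suffices.*

*(b) Suppose $F_\kappa v\ge v$. For every $N$ there are plain dynamics such that, for every $\mathcal B\subseteq\bar\Delta$ containing $b_0$ with $|\mathcal B|\le N$, some reward gives*

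$$\mathrm{Err}\ge\tfrac12\,(C|A||Z|N)^{-1/\kappa}.$$

The proof uses the pairing of fractional probability powers with Hölder's inequality that is familiar from coding and guessing [Campbell, 1965, Arıkan, 1996].

*Proof.* (a) For a history $h$ ending at node $x$, and an action $a$, abbreviate

$$P_z=P(z\mid x,a),\qquad g_z=[P_z^\kappa\,v(xaz)]^{1/(1+\kappa)},\qquad G_a=\sum_zg_z.$$

Define a weight on histories by

$$\psi(\varnothing)=1,\qquad\psi(haz)=\psi(h)\,\gamma\,P_z\,G_a/g_z.\tag{11}$$

Direct substitution gives

$$\gamma\sum_z\frac{P_z}{\psi(haz)}=\frac1{\psi(h)},\qquad \sum_{a,z}\psi(haz)^\kappa v(xaz)=\psi(h)^\kappa F_\kappa v(x).$$

By the first identity, $E[1/\psi]=\gamma^{-j}$ at time $j$ under every policy. By the second, $\sum_{|h|=j}\psi(h)^\kappa\le C$.

Fix $\delta,\theta\in(0,1)$ and let $T=\lceil\log_{1/\gamma}(1/\delta)\rceil$. Let $\mathcal B$ contain every $b_h$ with $|h|\le T$ and $\psi(h)\ge\theta$. There are at most $C(T+1)\theta^{-\kappa}$ of these. Add a $(\delta/\theta)$-net of $\bar\Delta$.

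Then $d(b_h)\le\delta/\psi(h)$ for $|h|\le T$, so $D_j\le\delta\gamma^{-j}$ for $j\le T$. Using $D_j\le2$ beyond $T$, Theorem 1 bounds Err and Reg by $O(\delta T^2)$. It suffices to take $\delta$ of order $\epsilon/\log^2(1/\epsilon)$.

With $\theta=\delta/2$, the net is a single point, which gives the first size bound. In general, a volume argument gives a net of size at most $(1+4\theta/\delta)^m$. Taking $\theta=\delta^{m/(\kappa+m)}$ gives the second bound.

(b) Let the state record the entire history through time $N$, and only the graph node afterward. Let the actions be $A\times\{0,1\}$, where the bit affects only the reward. Every reachable belief is a point mass, so we identify beliefs with states.

Given $\mathcal B$, let bit 0 earn $1/2$ everywhere. Let bit 1 earn 0 in $\mathcal B$ and 1 outside it. Every backup chooses bit 0, so $V_t\equiv\Lambda_t/2$.

Let $U$ consist of the histories all of whose prefixes, including the history itself, lie in $\mathcal B$. These have length less than $N$. Call a child of a member of $U$ an *exit* if it is not in $U$. Exits lie outside $\mathcal B$, and there are at most $|A||Z|N$ of them. Define $f=1$ at exits and

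$$f(h)=\gamma\max_a\sum_zP_z\,f(haz)\qquad(h\in U).$$

Following the maximizing actions and using bit 1 once, at an exit, earns $\Lambda/2+f(\varnothing)/2$. Thus $\mathrm{Err}\ge f(\varnothing)/2$.

For $h\in U$ ending at $x$, and any $a$, Hölder's inequality gives

$$G_a^{1+\kappa}\le\Big(\sum_zP_zf(haz)\Big)^{\kappa}\sum_z\frac{v(xaz)}{f(haz)^\kappa}\le\Big(\frac{f(h)}\gamma\Big)^{\kappa}\sum_z\frac{v(xaz)}{f(haz)^\kappa}.$$

Summing over $a$ and using $F_\kappa v\ge v$, we obtain

$$\frac{v(x)}{f(h)^\kappa}\le\sum_{a,z}\frac{v(xaz)}{f(haz)^\kappa}.$$

Iterate from the root to the exits, each of which contributes at most $C$. This yields $f(\varnothing)^{-\kappa}\le C|A||Z|N$. $\square$

The two parts meet under a mild condition.

**Corollary 3.** *Suppose the graph's positive-probability transitions are strongly connected, and some node has at least two possible action-observation pairs. Then $F_\kappa v=v$ for some $\kappa>0$ and positive $v$. For plain POMDPs following this graph, with any number of states, the worst-case number of reward-independent reachable samples needed for $\mathrm{Err}\le\epsilon$ is $\epsilon^{-\kappa}$, up to logarithmic factors.*

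*Proof.* We use the following theorem of [Gaubert and Gunawardena, 2004]. Let $F$ be a monotone, positively homogeneous self-map of $(0,\infty)^X$. Draw an edge $x\to y$ if $Fv(x)\to\infty$ when $v(y)\to\infty$ with the other coordinates held at 1. If this digraph is strongly connected, then $F$ has a positive eigenvector.

This applies to $F_\kappa$ for every $\kappa\ge0$. By monotonicity and homogeneity, the eigenvalue lies between the least and greatest entries of $F_\kappa u/u$, for every positive $u$. Taking $u$ to be an eigenvector at a given parameter shows that the eigenvalue is continuous there.

At $\kappa=0$, the map is an irreducible matrix whose row sums are all at least 1 and not all equal to 1, so the eigenvalue exceeds 1. Taking $u\equiv1$ bounds the eigenvalue by $\gamma^\kappa|A||Z|$, which tends to 0. It therefore equals 1 at some $\kappa>0$. Rescale $v$ and apply Theorem 5. $\square$

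### 4.3 COMPARISON OF THE THREE WEIGHTS

When the observation probabilities depend only on the action, the graph has one node and the optimal exponent solves

$$\gamma^\kappa\sum_a\Big(\sum_zP(z\mid a)^{\kappa/(1+\kappa)}\Big)^{1+\kappa}=1.\tag{12}$$

Among the children of one action, the weight (11) is proportional to $P(z\mid a)^{1/(1+\kappa)}$. This lies between reachability, which ignores probability, and occupancy, which is proportional to it. Discounted path probability also guides optimistic planning [Buşoniu and Munos, 2012], but that method uses rewards to prune and is outside the scope of our lower bound.

The three weights can give very different sample counts. Take three actions and $k\ge2$ observations. The first two actions each yield one observation with probability $1-\zeta$ and divide the remaining probability equally among the others. The third action yields a fair coin flip. As $\zeta\to0$, (12) gives $\kappa\to\ln4/\ln(1/\gamma)$.

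Use the dynamics from Theorem 5(b), with sufficiently large depth. Distinct beliefs are at distance 2. For any $p>0$, the smallest set with a given weighted spacing therefore consists of $b_0$ and all beliefs whose weight exceeds a threshold.

To ensure $\mathrm{Err}<\gamma^T/2$ for every reward, such a set must contain the histories of $T$ coin flips. These all have the same weight, and omitting them gives $f(\varnothing)\ge\gamma^T$.

- Under reachability, the set then contains all $(2k+2)^T$ histories of length $T$.
- Under occupancy, it contains every history of weight at least $(\gamma/2)^T$. These include the $2^n$ histories that use the first two actions and see their likely observations, whenever $(\gamma(1-\zeta))^n\ge(\gamma/2)^T$.

Fig. 1 lists the resulting exponents. The ratio to the optimum is unbounded as $k\to\infty$ for reachability, and as $\gamma\to1$ for occupancy.

| Weight | Exponent of $1/\epsilon$ | $\gamma=0.95,\ k=30$ |
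|---|---|---|
| Reachability | at least $\ln(2k+2)/\ln(1/\gamma)$ | at least 80 |
| Occupancy | at least $\ln2\cdot\ln(2/\gamma)/\ln^2(1/\gamma)$ | at least 196 |
| Weight (11) | $\ln4/\ln(1/\gamma)$ | about 27 |

Figure 1: Sample-count exponents in the three-action example, as $\zeta\to0$.

## 5 CONCLUSION

We determined the worst-case error and regret of fixed-sample point-based value iteration under reachability and occupancy weighting, as the spacing tends to zero. The cubic horizon dependence is real even with eight states, and a monotone update reduces it to quadratic. Occupancy supports a linear error bound precisely below an explicit threshold.

For reward-independent reachable samples on strongly connected observation graphs, we also found a weight with the optimal worst-case sample exponent. That lower bound uses a growing number of states. We have not shown that the fixed-dimension bound in Theorem 5(a) is optimal.
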